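# Memory Bounds for Concurrent Queues of Multi-Word Records

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded queue that stores $C$ records of $L$ words each occupies at least $n=CL$ words. Aksenov, Koval, Kuznetsov and Paramonov showed that a non-blocking queue for $T$ threads needs room for $\Omega(T)$ further elements, provided that it treats elements as opaque values. We ask how this cost depends on the size of an element when elements may be split and re-encoded freely. We consider deterministic linearizable implementations with single-word atomic instructions, and we count shared memory only.

The answer depends on the progress condition. Let a word have $c\log n$ bits for a large enough constant $c$, and let $C,L\ge2$ and $3\le T\le n^{1-\varepsilon}$. Then the optimal overhead is $\Theta(T)$ words for obstruction-free and lock-free queues, however long the records are, and $\Theta(TL)$ words for wait-free queues. The upper bounds use read, write and CAS, and are not time-efficient. The lower bounds allow any representation of the data and any single-word read-modify-write instruction.

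## 1 Introduction

The ring buffers found in operating systems and drivers often store their entries inline, and an entry is often wider than any atomic instruction. A submission entry of `io_uring`, for instance, takes 64 bytes. The standard non-blocking treatment of such data gives every thread a spare shared buffer [6, 11].

Aksenov, Koval, Kuznetsov and Paramonov [1] gave a reason to regard this as optimal: an obstruction-free bounded queue for $T$ processes needs $\Omega(T)$ extra *value-locations*, each of which holds an element. Their theorem concerns *value-independent* algorithms, which move elements whole, never inspect them, and keep them apart from metadata. The size of an element therefore plays no role in it.

We make that size a parameter: **does a thread really cost an element, or only a pointer?**

**Our contribution.** Let the queue hold up to $C$ records of $L$ words, let a word have $w$ bits, and put $n=CL$. The *overhead* is the number of shared words beyond $n$, metadata included. Assume that $2\le T\le n$ and $w\ge c\log n$ for a large enough constant $c$. For deterministic linearizable queues we prove the following.

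1. If $L\ge2$ and $Tw^{10}\le n$, every obstruction-free queue built from single-word read-modify-write instructions has overhead $\Omega(1+T\log(n/T)/w)$ (Theorem 3.4).
2. For every $L\ge1$, there is a lock-free queue from read and CAS with overhead $O(1+T\log n/w)$ (Theorem 3.5).
3. If $C\ge2$, every wait-free queue from read, write and CAS has overhead at least $(T-2)(L-2/w)$. With arbitrary single-word instructions, the bound is $(T-2)(L-1-1/w)$. Overhead $O(TL)$ is achievable (Theorems 4.1 and 4.2).

The first two bounds match when the first applies and $T\le n^{1-\varepsilon}$. In that range, and up to $O(1)$ words in total, a thread costs $\Theta(\log n)$ bits under lock-freedom and a record under wait-freedom.

**Practical impact.** The bound of [1] leaves room for checksums, masks, error-correcting codes, and fetch-and-add on the data. Our first bound covers all of these for multi-word entries. Its proof uses only $O(TC)$ operations per execution, so it also applies to designs that assume their counters never wrap around. Our algorithms only establish the space bounds: they are slow, and a lock-free enqueuer keeps three records in private memory.

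**Theoretical impact.** Lock-freedom and wait-freedom are separated in overhead by a factor of $\Theta(L)$, for the same object and instructions. Also, for $L=1$ and $w\ge cT\log C$, our lock-free queue uses $C+O(1)$ words. So the restrictions on algorithms in [1] cannot simply be dropped.

## 2 The Cost of a Thread: The Intuition

### 2.1 A Delayed CAS Costs an Address

A process that stops just before `CAS(&a[l], old, new)` is dangerous only if word $l$ holds `old` again. To prevent this, it suffices to know $l$ and about $\log T$ low bits of `old`. A later writer gives word $l$ different low bits and records the correction in a table. Only $O(T)$ words need a correction at any time, so the table takes $O(T\log n)$ bits.

### 2.2 Enqueuers Can Share One Slot

An enqueuer needs several steps to write its record. If only one slot is free, competing enqueuers can overwrite each other forever. We let them pass their records to each other, one bit at a time, through small mailboxes. Those that keep running eventually all hold the same record, and then they all write the same bits into the slot.

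### 2.3 A Wait-Free Dequeue Costs a Record

Under wait-freedom, a slow dequeuer must be assigned a record even if the queue turns over between any two of its steps. It can have read at most one word of that record by then. The rest must stay in shared memory until the dequeuer resumes.

## 3 The Cost of a Thread: The Lower Bound

### 3.1 Proof Overview

We follow the sphere-packing bound for codes. Suppose that $k$ stopped processes are each about to change one of the $m$ memory words. Releasing them produces $k$ errors, which the contents of the queue must survive. If the errors can be placed almost anywhere, this takes about $\log\binom mk$ redundant bits.

Three obstacles arise.

- The implementation may record where the processes stopped. We fill the queue with contents that have few representations, which erases most of that information.
- A delayed CAS succeeds only on its expected value. We use concentration of measure to show that many of these values come back.
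- An error need not be corrected. A damaged record may disappear from the middle of the queue if a stopped dequeue returns it. We show that few records can escape in this way. This is the only step that needs $L\ge2$.

### 3.2 Model

**Processes and instructions.** There are $T\ge2$ deterministic asynchronous processes and $m$ shared words of $w\ge2$ bits. Put $Q=2^w$. In a *step*, a process chooses a word and a function $f$, atomically replaces the word's value $v$ by $f(v)$, and learns $v$. Read, write, CAS, swap and fetch-and-add are special cases. LL/SC and multi-word instructions are not.

Private memory is not counted. In the lower bounds it is unlimited and may persist between operations.

**Queue.** A *record* is any string of $b=Lw$ bits. The operation `enqueue(x)` appends $x$ and returns `true`, or returns `false` if $C$ records are present. The operation `dequeue()` removes and returns the oldest record, or returns $\bot$ if there is none. Implementations are linearizable.

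**Progress conditions.** An implementation is *obstruction-free* if every operation that runs alone finishes. It is *lock-free* if infinitely many operations finish in every infinite execution. It is *wait-free* if no operation takes infinitely many steps.

**Overhead.** The overhead is $X=m-n$. Always $X\ge1$, since the queue has more than $Q^n$ states and a process that has not yet run must be able to tell them apart. Logarithms are to base 2.

### 3.3 Auxiliary Notions

Fix an obstruction-free implementation, and suppose that $k=\lfloor T/32\rfloor\ge2$.

A *memory state* is a vector of $m$ words. The *density* of a set of memory states is its size divided by $Q^m$. A *pattern* assigns values to some of the addresses, and $M|_S$ is the pattern of the state $M$ on the address set $S$. A *content* is a sequence of $C$ records, so there are $Q^n$ contents.

A process is *fresh* if it has not yet run. To *drain* is to run dequeues alone until one returns $\bot$. A state $M$ *represents* a content $Y$ if some process, started fresh on $M$, would drain exactly $Y$. A state represents at most $T$ contents.

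We set aside three *pools* of $10k$ processes each, and one further process $p^*$. A pool executes $\mathrm{fill}(Y)$ in rounds. In a round, the next fresh process of the pool drains and then enqueues the records of $Y$, running alone. The round *succeeds* if all these enqueues return `true` and the next fresh process of the pool would now drain exactly $Y$. The fill ends at its first successful round, so it ends in a state that represents $Y$.

We may interrupt a fill by stopping its current process just before a step. That process and its operation are then *caught*. Our executions have at most $2k$ caught operations, and the other operations do not overlap each other. Each pool runs at most $2k+1$ complete fills and $2k$ interrupted ones. The next lemma adapts the fill–empty argument of [1].

**Lemma 3.1.** *In such an execution no pool runs out of fresh processes. In particular, every uninterrupted fill ends.*

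*Proof.* Fix a linearization, and consider a failed round that is followed by a complete drain. Some caught operation is linearized between the $\bot$-dequeues of the two drains. Otherwise the $C$ enqueues would act on an empty queue and the second drain would return $Y$. These intervals are disjoint, so there are at most $2k$ such rounds.

Apart from the latest round, there remain at most $2k+1$ successful rounds, $2k$ interrupted rounds, and $2k$ failed rounds followed by an interrupted one. The total is at most $8k+2<10k$. ∎

**Lemma 3.2.** *Two sets of memory states, each of density at least $e^{-x}$, contain states that differ in at most $\sqrt{2mx}$ words.*

*Proof.* Let $f$ be the Hamming distance from a uniformly random state to the first set. Changing one word changes $f$ by at most 1. By McDiarmid's inequality [13], each of the events $f\le \mathbb Ef-s$ and $f\ge\mathbb Ef+s$ has probability at most $e^{-2s^2/m}$. The first bound gives $\mathbb Ef\le\sqrt{mx/2}$. The second shows that the other set contains a state with $f\le\mathbb Ef+\sqrt{mx/2}$. ∎

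The last lemma says that two nearly disjoint parts of the memory can rarely both predict the same long value.

**Lemma 3.3.** *Let $g$ be a function on a set $A$ of memory states that takes each value at most $Q^{m-h}$ times. Let $G$ assign to every pattern a set of at most $\lambda$ values. If $|S\cap S'|\le 3h/4$, then the states $M\in A$ with $g(M)\in G(M|_S)\cap G(M|_{S'})$ have density at most $\lambda Q^{-h/8}$.*

*Proof.* Take $M$ uniformly from all memory states and condition on $M|_{S\cap S'}$. For each value $v$, the event "$M\in A$ and $g(M)=v$" has probability at most $Q^{-h/4}$. The events $v\in G(M|_S)$ and $v\in G(M|_{S'})$ are independent. Their probabilities $p_v$ and $p'_v$ satisfy $\sum_v p_v\le\lambda$ and $\sum_v p'_v\le\lambda$. The probability in question is thus at most
$$\sum_v\min\{Q^{-h/4},\,p_vp'_v\}\le Q^{-h/8}\sum_v\sqrt{p_vp'_v}\le\lambda Q^{-h/8}.\qquad∎$$

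### 3.4 Complete Proof

**Theorem 3.4.** *Let $L\ge2$, $w\ge25\log n$ and $Tw^{10}\le n$. Every obstruction-free queue in the model of Section 3.2 has overhead $\Omega(1+T\log(n/T)/w)$.*

*Proof.* Since $X\ge1$, we may assume that $T$, and hence $n$, exceeds a large constant. Suppose for contradiction that $Xw\le k\log(n/k)/6000$. Then $m\le2n$. Put
$$\Lambda=\log(m/k),\qquad r=k\Lambda/3000 .$$
We have $2^\Lambda\ge n/T\ge w^{10}$, so $\Lambda$ is large. Consequently
$$r\ge12k,\qquad TQ^X\le2^r,\qquad w\le 2^{\Lambda/10},\qquad Q\ge m^{24},\qquad \tbinom mk\ge2^{3000r}.$$

Because a state represents at most $T$ contents, we get two facts.

- From any starting point, the states reached by $\mathrm{fill}(Y)$, as $Y$ varies, have density at least $2^{-r}$.
- Some content $Y^*$ is represented by at most $2^r$ states. Call the set of these states $\mathcal B$.

**First step: catching processes.** A caught process *covers* $(l,a)$ if its next step accesses word $l$ and would change that word if it held $a$.

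Suppose that fewer than $2k$ processes have been caught. Let $M_Y$ be the state after the first pool runs $\mathrm{fill}(Y)$. Let $W_l$ be the set of values $a$ such that, for some $Y$ and $Y'$, we have $M_Y[l]=a$ and a subsequent $\mathrm{fill}(Y')$ changes word $l$. By interrupting that fill just before its first change of word $l$, we can catch a process that covers $(l,a)$.

For fixed $Y$, the states reached by the second fill have density at least $2^{-r}$. They all agree with $M_Y$ wherever $M_Y[l]\notin W_l$. So $M_Y$ has at most $r/w\le m/8$ such addresses.

Suppose that $|W_l|<Q/2$ for at least $m/2$ addresses. Then a uniformly random state $U$ has, in expectation, at least $m/4$ addresses with $U[l]\notin W_l$. By the Chernoff bound, it has at most $m/8$ with probability at most $e^{-m/32}<2^{-r}$. This contradicts the density of the states $M_Y$.

Hence at least $m/2-2k\ge m/4$ addresses are not yet covered and have $|W_l|\ge Q/2$. Catching $2k$ processes in turn, we can cover at least
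$$\frac{(mQ/8)^{2k}}{(2k)!}\ge 2^{-r}\binom m{2k}Q^{2k}$$
different patterns of size $2k$. For each of them, choose one execution and extend it by $\mathrm{fill}(Y^*)$, still with the first pool. The final state lies in $\mathcal B$. So the executions for some family $\mathcal F$, containing at least a $2^{-2r}$ fraction of all patterns of size $2k$, end in the same state $B$.

Call a pattern *available* if it is a restriction of a member of $\mathcal F$. For each available pattern $\sigma$, fix one of these executions, $E_\sigma$, in which $\sigma$ is covered.

**Second step: bringing the expected values back.** Let $A$ be the set of states that the second pool reaches from $B$ by one fill. This pool is fresh, so its steps do not depend on which $E_\sigma$ led to $B$. For each $M\in A$, fix a content $Y(M)$ whose fill ends in $M$. The map $M\mapsto Y(M)$ is injective.

Let $\mathcal S_M$ be the family of $k$-sets $S$ for which $M|_S$ is available. Call $M\in A$ *rich* if $|\mathcal S_M|\ge2^{-3r}\binom mk$. We claim that the rich states have density at least $2^{-2r}$.

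Otherwise, the states of $A$ that are not rich have density at least $2^{-r-1}$. By averaging, a set of states $U$ of density at least $2^{-2r-1}$ has $U|_{S}\in\mathcal F$ for at least a $2^{-2r-1}$ fraction of the $2k$-sets $S$. Lemma 3.2 with $x=3r$ gives such a $U$ and a non-rich $M\in A$ that differ on a set $\Delta$ of addresses with
$$|\Delta|/m\le\sqrt{6r/m}\le2^{-\Lambda/4}.$$
The fraction of $2k$-sets with at least $k$ addresses in $\Delta$ is at most $4^k2^{-k\Lambda/4}\le2^{-2r-2}$. So at least a $2^{-2r-2}$ fraction of the $2k$-sets $S$ have $U|_S\in\mathcal F$ and contain $k$ addresses on which $U$ and $M$ agree.

A random $k$-subset of a random $2k$-set is a uniformly random $k$-set. It therefore lies in $\mathcal S_M$ with probability at least $2^{-2r-2}4^{-k}\ge2^{-3r}$. Thus $M$ is rich, a contradiction.

**Third step: discarding predictable addresses.** Put $\kappa=2^{0.9\Lambda}$. For a rich $M$, choose a set $S_0$ that maximizes $\kappa^{|S_0|}\cdot|\{S\in\mathcal S_M:S\supseteq S_0\}|$, and let
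$$\mathcal L_M=\{S\setminus S_0: S\in\mathcal S_M,\ S\supseteq S_0\}.$$
The pattern $M|_S$ is available for every $S\in\mathcal L_M$. By maximality, every address set $I$ satisfies
$$\Pr_{S\in\mathcal L_M}[I\subseteq S]\le\kappa^{-|I|}.\tag{1}$$
Writing $s=|S_0|$, we have $\kappa^{-s}2^{-3r}\binom mk\le|\mathcal L_M|\le2^{-\Lambda s}\binom mk$. So $0.1\Lambda s\le3r$, which gives $\kappa^s\le 2^{27r}$ and
$$|\mathcal L_M|\ge2^{-30r}\tbinom mk.\tag{2}$$

From now on, $M$ is a uniformly random rich state and $S$ is uniform in $\mathcal L_M$. Each pair $(M,S)$ has probability at most
$$2^{32r}\,Q^{-m}\tbinom mk^{-1}.\tag{3}$$

**Fourth step: releasing the processes.** For a pair $(M,S)$, put $\sigma=M|_S$ and $Y(M)=(y_1,\dots,y_C)$. Consider the following execution.

1. Run $E_\sigma$. Then the second pool runs $\mathrm{fill}(Y(M))$ and reaches $M$.
2. The processes that cover $\sigma$ take one step each. The resulting state $N$ differs from $M$ exactly on $S$.
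3. Process $p^*$ drains.
4. The third pool runs $\mathrm{fill}(Y^*)$ and reaches some $B'\in\mathcal B$.
5. The $2k$ caught processes finish their operations one at a time, in order of identifiers.

Fix a linearization of this execution. Say that index $i$ *escapes* if the record $y_i$ enqueued in the last round of item 1 is removed by a caught operation. We need two observations.

*(a) The pattern $\sigma$ determines at most $2^r$ lists of at most $2k$ records, one of which contains all the escaped records.* Indeed, $\sigma$ determines the private states of the caught processes after item 2. Their results are then determined by $B'$.

*(b) At most $Q^{2iL}$ pairs $(M,S)$ with exactly $i$ escapes lead to a given $N$.* The state $N$ determines the output of $p^*$. The $C-i$ records that do not escape appear in this output in order. They are among its first $C$ entries, since every entry up to the last of them was in the queue just after $y_C$ was enqueued. So $Y(M)$ is determined by the escaping indices, the positions of the other records in the output, and the escaped records. This gives at most $\binom Ci^2Q^{iL}\le Q^{2iL}$ choices. Finally, $Y(M)$ determines $M$, and $M$ and $N$ determine $S$.

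**Fifth step: few records escape.** Put $j=\lceil1100r/b\rceil$ and $h=jL$. Then $hw\ge1100r$, and $j\le h/2$ because $L\ge2$. We claim that $j$ or more indices escape with probability at most $1/2$. We may assume that $j\le C$.

Let $G(\sigma)$ be the set of $j$-tuples whose entries all come from one list in (a), and let it be empty for all other patterns. It has at most $2^rm^j$ members. Fix a set $J$ of $j$ indices, and let $g(M)=(y_i)_{i\in J}$. Since $M\mapsto Y(M)$ is injective, $g$ takes each value at most $Q^{m-h}$ times. The probability that all of $J$ escapes is at most
$$\delta=\Pr[g(M)\in G(M|_S)].$$

Given $M$, draw a second set $S'$ from $\mathcal L_M$, independently of $S$. By convexity, the event $g(M)\in G(M|_S)\cap G(M|_{S'})$ has probability at least $\delta^2$. We split this event according to the size of $S\cap S'$. Let $t=\lceil3h/4\rceil$.

- By (1), the part with $|S\cap S'|\ge t$ has probability at most $\delta\alpha$, where $\alpha=\binom kt\kappa^{-t}$.
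- By (2) and (3), each triple $(M,S,S')$ has probability at most $2^{62r}Q^{-m}\binom mk^{-2}$. There are at most $4\binom mk^2$ pairs of sets of size at most $k$. By Lemma 3.3, the part with $|S\cap S'|<t$ has probability at most $\beta=2^{64r}m^jQ^{-h/8}$.

So $\delta^2\le\delta\alpha+\beta$, and hence $\delta\le\alpha+\sqrt\beta$.

It remains to sum over the $\binom Cj$ sets $J$. From $hw\ge1100r\ge4k$ we get $4k/h\le w\le2^{\Lambda/10}$. Therefore
$$\alpha\le\Big(\frac{ek}{t\kappa}\Big)^t\le2^{-0.8\Lambda t}\le2^{-0.6\Lambda h},\qquad \binom Cj\le\Big(\frac{en}{h}\Big)^j\le2^{1.1\Lambda j}\le2^{0.55\Lambda h}.$$
Thus $\binom Cj\alpha\le2^{-0.05\Lambda h}\le1/4$. Using $Q\ge m^{24}$, we also have
$$\binom Cj\sqrt\beta\le2^{32r}m^{3h/4}Q^{-h/16}\le2^{32r}Q^{-h/32}\le2^{32r-1100r/32}\le\tfrac14 .$$
This proves the claim.

**Counting the states.** Since $(j-1)b<1100r$, observation (b) shows that each of the $Q^m$ states $N$ arises from at most $\sum_{i<j}Q^{2iL}\le2^{2200r+1}$ pairs with fewer than $j$ escapes. Such pairs have total probability at least $1/2$. By (3),
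$$\tfrac12\le2^{2232r+1}\tbinom mk^{-1}\le2^{1-768r},$$
which is false. ∎

Every execution in the proof has $O(T)$ rounds, and hence $O(TC)$ operations.

### 3.5 The Upper Bound

**Theorem 3.5.** *There is a constant $c$ such that, for all $L\ge1$, $T\le n$ and $w\ge c\log n$, there is a lock-free linearizable queue from read and CAS with overhead $O(1+T\log n/w)$. It is correct in executions of any length. A process uses $O(L+T)$ private words during an operation and keeps nothing between operations.*

**Algorithm overview.** The algorithm has two layers. The lower one implements the idea of Section 2.1 and provides small atomic updates of $n$ fully used words. The upper one builds the queue from these updates, using the mailboxes of Section 2.2. Appendix A gives the algorithm and its proof.

## 4 The Cost of a Thread: Wait-Free Queues

### 4.1 The Lower Bound

**Theorem 4.1.** *Let $C\ge2$ and $L\ge1$. Every wait-free queue in the model of Section 3.2 has overhead at least $(T-2)(L-1-1/w)$. If it uses only read, write and CAS, its overhead is at least $(T-2)(L-2/w)$.*

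*Proof.* Name the processes $p_1,\dots,p_{T-2}$, $q$ and $p^*$. By counting, there is a content $Y^*$ such that the set $\mathcal B_0$ of memory states from which a fresh $p^*$ drains $Y^*$ has at most $Q^X$ members.

For a private state $s$ of a dequeuer, let $f(s,M)$ be the record it returns when run alone from $s$ on the memory state $M$, if there is one. For a dequeue that has finished, this is its result.

We associate with $s$ a set $R(s)$ of at most $u$ private states.

- In general, $u=Q$, and $R(s)$ consists of the possible states after one step.
- For read, write and CAS, $u=2$. Here $R(s)$ contains $s$ and, if the next step is a write or a CAS, the state reached when that step succeeds.

If the dequeue has finished, $R(s)=\{s\}$.

We build an execution in stages $i=1,\dots,T-2$. Stage $i$ leaves $p_i$ in a state $s_i$ and determines a record $x_i$. In every linearization of every extension, the dequeue of $p_i$ will remove $x_i$ before the last operation of $q$ in the stage, and that operation will leave the queue empty. We put
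$$\mathcal B_i=\{M\in\mathcal B_{i-1}:f(s_i,M)=x_i\}.$$

**Stage $i$.** Call a record $x$ *popular* for $s$ if $f(s,M)=x$ for more than $2uQ^{-L}|\mathcal B_{i-1}|$ states $M\in\mathcal B_{i-1}$. Call it *safe* for $s$ if it is popular for no state in $R(s)$. Each state has fewer than $Q^L/(2u)$ popular records, so at least $Q^L/2\ge2$ records are safe for $s$.

First $q$ enqueues a record $x$ that is safe for the state in which $p_i$ begins a dequeue. Then $p_i$ invokes that dequeue, and we repeat the following phase.

1. Process $p_i$ takes one step.
2. Process $q$ enqueues a record $x'\ne x$ that is safe for the new state of $p_i$.
3. Process $q$ dequeues. If it obtains $x$, we set $x:=x'$ and continue. Otherwise the stage ends with $x_i=x$.

Until the dequeue of $p_i$ is linearized, the queue holds one or two records and $q$ obtains $x$ in each phase. If it is linearized before the dequeue of $q$ in some phase, and after those of the earlier phases, then it removes $x$. In that case $q$ obtains $x'$ and empties the queue.

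So the results seen by $q$ force the stated property when the stage ends. The stage does end: by wait-freedom $p_i$ cannot take steps forever, and a phase in which it finishes is the last one.

In the case of read, write and CAS, if the last step of $p_i$ was a read or a failed CAS, we erase that step together with any response that followed it. The results seen by $q$ do not change, so the property still holds.

In all cases $s_i\in R(s)$, where $s$ is the state of $p_i$ before the last phase. Since $x_i$ is safe for $s$,
$$|\mathcal B_i|\le2uQ^{-L}|\mathcal B_{i-1}|.$$

**The final state.** After the last stage, $q$ enqueues $Y^*$ and reaches a state $M$. From there $p^*$ would drain $Y^*$, and each $p_i$ running alone would return $x_i$. Thus $M\in\mathcal B_{T-2}$, and
$$1\le Q^X(2uQ^{-L})^{T-2}.$$
Substituting $u=Q$ and $u=2$ gives the two bounds. ∎

### 4.2 The Upper Bound

**Theorem 4.2.** *There is a constant $c$ such that, for all $L\ge1$, $T\le n$ and $w\ge c\log n$, there is a wait-free linearizable queue from read, write and CAS with overhead $O(TL)$.*

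The algorithm adds per-process buffers and round-robin helping to the lower layer of Theorem 3.5. The proof is in Appendix A.5.

## 5 Related Work

The closest work is that of Aksenov et al. [1]. We take from it the notion of overhead and the plan of catching processes during repeated fills, a covering argument in the tradition of Burns and Lynch [7]. Their proof then replaces one element and appeals to value-independence. Ours releases many processes together and counts memory states. The two lower bounds are formally incomparable: theirs allows unbounded metadata and one-location elements, while ours allows arbitrary encodings and single-word instructions.

Fich, Hendler and Shavit [8] proved linear space bounds for wait-free objects built from conditional primitives. Aghazadeh and Woelfel [2] used repeated states of bounded memory to prove space bounds and time–space tradeoffs for ABA detection. These results count all base objects, so they do not bound the overhead once the data alone occupies more than $T$ words. Hiding a process's steps, as we do in Theorem 4.1, is a technique from this line of work.

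The multi-word LL/SC constructions of Jayanti and Petrovic [11] and of Blelloch and Wei [6] use at least one full buffer per process. Jafarizadeh [10] proves that a spare buffer per stopped call is necessary when records are written out of place and published by a direct CAS. Spiegelman et al. [17] bound the storage of lock-free fault-tolerant registers, and also charge for data held by other clients. Our lock-free queue falls outside both models, since it writes in place and lets helpers hold private copies.

Wei and Yavari [18] show that a wait-free single-writer register of $L$ words with $T$ readers needs only $O(L+T)$ words. By Theorem 4.1, no such additive overhead is possible for queues. Among fast algorithms, the wait-free queue wCQ [16] and the lock-free hash table of Attiya, Oshman and Schiller [5] have overhead linear in their capacity.

Several of our tools are borrowed. The third step of Theorem 3.4 is the passage to a spread subfamily used for sunflowers [3]. The resampling in the fifth step resembles the second-moment method of [15]. The algorithms use announced tags as in Anderson and Moir [4], the announce-and-validate pattern of hazard pointers [14], and Herlihy's helping [9]. Masking a word to avoid forbidden values is reminiscent of coding for memories with defective cells [12].

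## 6 Discussion

For multi-word records, words of $c\log n$ bits and $T\le n^{1-\varepsilon}$, we have determined the optimal overhead under all three non-blocking progress conditions. Only under wait-freedom does it grow with the record size.

Theorem 3.4 makes no claim for $L=1$. There, a caught dequeuer that knows one word may know an entire record, and the fifth step fails. Our lock-free bounds also do not match when $T$ is close to $n$.

Finally, it would be useful to know whether an overhead independent of $L$ is compatible with $O(L)$ steps per uncontended operation, or with helpers that have only $o(L)$ private words besides their own argument.

## References

1. V. Aksenov, N. Koval, P. Kuznetsov, A. Paramonov. Memory bounds for concurrent bounded queues. PPoPP 2024. arXiv:2104.15003.
2. Z. Aghazadeh, P. Woelfel. On the time and space complexity of ABA prevention and detection. PODC 2015.
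3. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
4. J. H. Anderson, M. Moir. Universal constructions for multi-object operations. PODC 1995.
5. H. Attiya, R. Oshman, N. Schiller. Space-efficient lock-free linear-probing hash table. arXiv:2606.17315.
6. G. E. Blelloch, Y. Wei. LL/SC and atomic copy: constant time, space efficient implementations using only pointer-width CAS. DISC 2020.
7. J. E. Burns, N. A. Lynch. Bounds on shared memory for mutual exclusion. *Information and Computation*, 1993.
8. F. E. Fich, D. Hendler, N. Shavit. On the inherent weakness of conditional primitives. *Distributed Computing*, 2006.
9. M. Herlihy. Wait-free synchronization. *ACM TOPLAS*, 1991.
10. I. Jafarizadeh. What does a paused writer cost? Exact space bounds for direct CAS publication. arXiv:2612.32075.
11. P. Jayanti, S. Petrovic. Efficient wait-free implementation of multiword LL/SC variables. ICDCS 2005.
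12. A. V. Kuznetsov, B. S. Tsybakov. Coding in a memory with defective cells. *Problems of Information Transmission*, 1974.
13. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
14. M. M. Michael. Hazard pointers: safe memory reclamation for lock-free objects. *IEEE TPDS*, 2004.
15. E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
16. R. Nikolaev, B. Ravindran. wCQ: a fast wait-free queue with bounded memory usage. SPAA 2022.
17. A. Spiegelman, Y. Cassuto, G. Chockler, I. Keidar. Space bounds for reliable storage: fundamental limits of coding. arXiv:1507.05169.
18. Y. Wei, Y. Yavari. Upper and lower bounds on the space complexity of multi-word single-writer registers. arXiv:2608.19167.

## A Queues with Small Overhead

Call a field *short* if it has $O(\log(nw))$ bits. For large enough $c$, each short field below fits in half a word. We pack fields into words without splitting any field. Then $O(T)$ short fields occupy $O(1+T\log(nw)/w)$ words. This is $O(1+T\log n/w)$: either $w\le n^2$, or both expressions are $O(1)$ because $T\le n$.

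### A.1 Atomic Moves

The *logical state* consists of $n$ data words, a short *header*, and some short *fields*. A *move* reads any part of this state, replaces the header, and changes at most one data bit or one field.

**Lemma A.1.** *Moves have a linearizable lock-free implementation from read and CAS. It uses the $n$ data words, the packed fields, $O(T)$ further short fields, and one control word.*

**Layout.** The *stamp* of a word is its lowest $\lceil\log(T+1)\rceil$ bits. Fields are packed into *auxiliary* words, outside their stamps.

The auxiliary words also hold a *mask table* with $T+1$ entries. An entry is either empty or a pair $(l,\mu)$, and no two entries have the same $l$. The logical value of data word $l$ is its physical value with $\mu$ XORed into the stamp. If the table has no entry for $l$, the two values coincide.

The control word `ctl` holds a stamp, the header and a *job*, which is initially empty. A job consists of at most two *patches* on distinct words, at most one of them a data word. A patch $\pi$ specifies an address, an old stamp, a new stamp, and possibly a new value for one bit or field. We obtain $\pi(v)$ from $v$ by writing that value and then the new stamp. Note that $\pi(\pi(v))=\pi(v)$.

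A control value $\gamma'$ *avoids* $\gamma$ if both of the following hold:

- their stamps differ;
- whenever both patch the same word, the new stamp in $\gamma'$ differs from the old stamp in $\gamma$.

Control values are short. Each process $p$ announces one in a field `ann[p]`. The announcements are packed into separate words, and $p$ updates its own by a read-and-CAS loop.

**Attempts.** A process repeats the following attempt until it has installed its move.

```
1  γ := ctl
2  ann[p] := γ
3  if ctl != γ: fail
4  for each patch π of γ:
5      v := mem[π.address]
6      if ctl != γ: fail
7      if π(v) != v: CAS(&mem[π.address], v, π(v))
8  read ann[1..T] and compute γ' that avoids all T values read
       (after each read in this line, fail if ctl != γ)
9  if not CAS(&ctl, γ, γ'): fail
```

In line 8, the old stamps are the current stamps of the patched words. For any word, including `ctl`, the announcements forbid at most $T$ new stamps, so a permitted one exists. There are two cases.

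*The mask table has an empty entry.* The process evaluates its move and puts the new header in $\gamma'$. A change of a field becomes one patch. A change of a bit in data word $l$ becomes two patches. The first writes the bit and a permitted stamp into word $l$. The second writes $(l,\mu)$ into the existing table entry for $l$, or into an empty entry if there is none. Here $\mu$ is chosen so that word $l$ gets the intended logical value.

*The mask table is full.* The process proposes a *cleaning* instead of its move. The announced values patch at most $T$ data words, so some entry $(l,\mu)$ concerns a word that none of them patches. Every stamp is permitted for this word. One patch XORs $\mu$ into its stamp, by specifying the result as the new stamp, and a second patch erases the entry. The logical state is unchanged.

*Proof of Lemma A.1.* Successful executions of line 9, called *installations*, divide time into *epochs*. An attempt that passes line 3 is *bound* to the epoch in which it does so.

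*Claim 1. If an attempt of $p$ passes line 3 with value $\gamma$, every value installed during the rest of that attempt avoids $\gamma$.*

We use induction on installations. Consider one made by $q$. By the induction hypothesis for the attempt of $q$, nothing has been installed since its line 3, or its CAS would fail. So $q$ is bound to the current epoch. If $p$ is bound to the same epoch, then `ann[q]` equals $\gamma$. If $p$ is bound to an earlier epoch, then `ann[p]` equaled $\gamma$ when $q$ read it. Either way $q$ read $\gamma$ in line 8, which proves the claim.

In particular, the tests in lines 6, 8 and 9 succeed only within the epoch to which the attempt is bound.

*Claim 2. During an epoch, a data or auxiliary word changes only from its initial value $v_0$ to $\pi(v_0)$, where $\pi$ is that epoch's patch for it. All patches of the epoch are in place once an attempt bound to it reaches line 8 within the epoch, and hence before the epoch ends.*

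We use induction on steps. A CAS in line 7 uses a value $v$ that was read in the attempt's own epoch and has $\pi(v)\ne v$. By idempotence, $v=v_0$. If the CAS occurs in that epoch, it either makes the stated change or finds it already made. If the CAS is skipped, the word already holds $\pi(v_0)$.

Suppose that the CAS occurs in a later epoch. The process that installed $\pi$ read the word after the preceding epoch's patches were in place, so the old stamp in $\pi$ is the stamp of $v_0$. At the end of the epoch of $\pi$, the word held $\pi(v_0)\ne v_0$. By Claim 1, every change since then has given it a stamp different from that of $v_0$. So the CAS fails, which proves the claim.

Define the logical state of an epoch from its header and from the memory with its patches in place. By the claims, the validated reads in line 8 see exactly this state. An installation therefore performs its move, or its cleaning, atomically.

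For progress, suppose that an infinite execution has a last installation. Any attempt that starts after it and finishes would install a value, so no such attempt finishes. Then line 2 is completed only finitely often. Its CAS fails only when another process completes line 2, so eventually it stops failing. A process that keeps taking steps then does finish such an attempt, a contradiction.

So there are infinitely many installations. A cleaning leaves an empty table entry, so no two consecutive installations are cleanings. Hence infinitely many moves take effect. ∎

### A.2 The Lock-Free Queue

The data words form a ring of $C$ slots. Each enqueue takes a *name* $(p,s)$, where $p$ is its caller and $0\le s\le2T+1$. Names are ordered lexicographically.

The header contains `head`, `size`, and a pair `stage`. This pair says whose record is being written into the first free slot and how many of its bits are there. Each process $p$ has one field with three parts:

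- `op[p]` is the name of its own enqueue, or `none`;
- `cand[p]` is the name of its *candidate*, the record it is trying to store;
- `box[p]` is its mailbox, which holds a name, a bit index, and either a bit or `?`.

A name $(p,s)$ is *pending* if it equals `op[p]`. Initially all names are `none` and all counters are 0.

Privately, an enqueuer holds its argument `x`, its candidate record `y`, and a partly received record `z`. The private effects of a move, including a return, happen only if the move is installed.

```
fun dequeue():
  move: if size == 0: return ⊥
        x := slot[head]; head := (head+1) % C; size := size-1
        return x

fun enqueue(x):                                  // by process p
  move: choose a name ν of p that occurs nowhere in the logical state
        op[p] := ν; cand[p] := ν; box[p] := (ν,0,?); y := x
  while true:
    for task in receive, send(1), ..., send(T), store:
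      move: if op[p] == none: return true
            else if size == C: op[p] := none; return false
            else if cand[p] is not pending: cand[p] := op[p]; y := x
            else: perform task

task send(q):
  (ν,i,bit) := box[q]
  if op[q] != none and cand[p] < cand[q] and bit == ?:
    if ν != cand[p]: i := 0
    box[q] := (cand[p], i, y[i])

task receive:
  (ν,i,bit) := box[p]
  if bit != ?:
    z[i] := bit; box[p] := (ν, (i+1) % b, ?)
    if i == b-1 and ν is pending and ν < cand[p]: cand[p] := ν; y := z

task store:
  (ν,i) := stage
  if ν != cand[p]: i := 0
  if i < b:
    bit i of slot[(head+size) % C] := y[i]; stage := (cand[p], i+1)
  else:                                          // commit ν
    size := size+1; op[caller of ν] := none; stage := (none,0)
```

When $p$ begins an enqueue, `op[p]` is `none`. At most $2T+1$ of its names then occur in the state, so an unused one exists. Every move changes at most one bit or one field besides the header. Lemma A.1 therefore applies and gives the overhead in Theorem 3.5. Private memory holds three records and the $O(T)$ words read in line 8.

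### A.3 Progress Guarantee

Suppose that only finitely many operations finish in an infinite execution. Then only finitely many are invoked, so `op` and `size` are eventually constant.

Call a process *live* if infinitely many of its moves take effect. By Lemma A.1 some process is live, and eventually only live processes make moves. Each of them is an enqueuer with a pending name, and `size` is less than $C$. The candidate of a live process is reset at most once more, and afterwards it can only decrease. So eventually all live candidates are constant and pending, and every live process performs every task infinitely often.

Suppose that the live candidates are not all equal. Let $\nu$ be the smallest, and let $q$ be a live process that holds the second smallest. Only holders of $\nu$ can now send to $q$. Process $q$ empties its mailbox infinitely often, and the holders of $\nu$ refill it infinitely often. From the first such refill, the mailbox always carries the name $\nu$, and each receipt advances its index. Hence $q$ receives bit $b-1$ and adopts $\nu$, a contradiction.

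So all live processes have the same candidate. After one `store`, the pair `stage` carries this name and is no longer restarted. Its count reaches $b$, and the next `store` commits. This changes `size`, again a contradiction.

### A.4 Correctness

A name is chosen only when it occurs nowhere in the logical state. Otherwise names are only copied within a move. So all occurrences of a name $\nu$ refer to one enqueue, whose argument we denote by $x_\nu$. The following invariants hold.

1. If `op[p]` is not `none`, then the record `y` of $p$ is $x_\nu$ for $\nu=$ `cand[p]`.
2. If `op[p]` is not `none` and `box[p]` is $(\nu,i,\mathit{bit})$, then the record `z` of $p$ agrees with $x_\nu$ on its first $i$ bits, and $\mathit{bit}$ is either `?` or bit $i$ of $x_\nu$.
3. If `stage` is $(\nu,i)$ with $i>0$, then `size` is less than $C$, and slot `(head+size) % C` agrees with $x_\nu$ on its first $i$ bits.

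We check them by induction on moves. The first move of an enqueue establishes 1 and 2, and a reset of the candidate preserves 1. By invariant 1, `send` and `store` write correct bits, and both restart from index 0 when they change the name. By invariant 2, `receive` extends a correct prefix, and `z` equals $x_\nu$ when it is adopted. A dequeue leaves `(head+size) % C` unchanged and that slot free. A commit resets `stage`.

Let the abstract queue consist of the `size` slots starting at `head`. It changes only at dequeues and commits, since `store` writes to a free slot.

A dequeue is linearized at its move. An enqueue that returns `false` is linearized at its last move, when the queue is full and its name has not been committed. Any other enqueue is linearized at the commit of its name, if there is one.

A commit requires a pending name and makes it non-pending. It therefore occurs at most once, and within the interval of that enqueue. By invariant 3, it appends the right record to a queue that is not full. An enqueue returns `true` only after its commit. This proves linearizability and completes the proof of Theorem 3.5. ∎

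### A.5 The Wait-Free Queue

*Proof of Theorem 4.2.* Give each announcement its own word. Line 2 becomes a write, so every attempt takes a bounded number of steps.

Each process $p$ also gets $L+1$ words outside the logical state, which only $p$ writes. They hold its argument and a request, consisting of an operation type and a toggle bit. In the logical state, $p$ has a reply buffer of $b$ one-bit fields, and a field `ack[p]` with a toggle bit and an outcome. The two toggles are initially equal. The header contains `head`, `size`, `turn` and `count`. The total overhead is $O(TL)$.

All processes attempt the same move. Let $q$ be the value of `turn`.

- If the two toggles of $q$ are equal, advance `turn` cyclically.
- Otherwise, if $q$ requests an enqueue on a full queue or a dequeue on an empty one, acknowledge failure.
- Otherwise, if `count` is less than $b$, copy the bit with that index and increment `count`. For an enqueue, the bit goes from the argument of $q$ to the first free slot. For a dequeue, it goes from the front slot to the reply buffer of $q$.
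- Otherwise, update `head` and `size` as the operation requires, and acknowledge success.

To acknowledge is to write the request's toggle and the outcome into `ack[q]`, reset `count` to 0, and advance `turn`.

A caller writes its argument and then its request, with the toggle flipped. It makes attempts until a plain read of `ack[p]` shows the new toggle. It then reads its result directly, which is possible because auxiliary words have no masks.

The request toggle differs from the logical value of the `ack` toggle exactly from the writing of a request until its acknowledging move. The request and the argument do not change in that interval. While one request is being served, no other changes the queue. We can therefore linearize each operation at its acknowledging move. By Claim 2, the whole reply is in place before the acknowledgment becomes visible, and it is unchanged until the caller's next request.

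An installation occurs during every completed attempt, and no two consecutive installations are cleanings. A full cycle of `turn` takes at most $T(b+1)$ moves. So every operation returns after $O(Tb)$ of its own attempts. ∎
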